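# The Limits of Neighbor Counting in Stochastic Blockmodels: A Kesten–Stigum Threshold for Broadcast Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Common neighbors, its "cleaning" step and power iteration all have the same form: each node reads its own neighbor list and announces a short message, and this is repeated. We study all protocols of this form, with unlimited computation, on the undirected symmetric stochastic blockmodel. The number of clusters $K$ is fixed, the average degree satisfies $(\log n)^{400}\le d\le n/2$, and each node sends at most $d^{1/400}$ bits in total. Let $s$ be the Kesten–Stigum signal-to-noise ratio. If $s$ is at most a constant below 1, we prove that no such protocol beats random guessing at local clustering, or at link prediction averaged over query nodes. This holds for every $K$, although exhaustive search succeeds far below $s=1$ when $K$ is large. For $1\le s\le d^{1/400}$ we prove that $\Omega(\log d/\log(Ks))$ rounds are needed. When $d=n^{\Omega(1)}$ and $s$ is at least a constant above 1, power iteration succeeds and matches this round bound up to a constant factor.

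## 1 Introduction

Large networks are usually analyzed with operations that are cheap to distribute. Sarkar, Chakrabarti and Bickel [19] gave a theoretical justification for one of them. In the stochastic blockmodel, counting common neighbors finds the cluster of a query node when the degree grows faster than $\sqrt{n\log n}$. One more count, which they call cleaning, lowers the requirement to about $n^{1/3}$ for well separated clusters.

Their procedure takes three rounds of one-bit announcements. Each node first says whether it is adjacent to the query node. It then says whether many of its neighbors answered yes, and does so once more for cleaning. Power iteration and approximate message passing work in the same way, with more rounds.

Two questions follow. Extra rounds compensate for a weaker signal, but are they necessary, or could cleverer messages replace them? And with many rounds, can such methods recover every clustering that the graph makes identifiable?

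We answer both for protocols with arbitrary messages. Throughout, $K$ is fixed, $(\log n)^{400}\le d\le n/2$, and each node sends at most $d^{1/400}$ bits. We prove the following.

(a) Strictly below the Kesten–Stigum threshold, the transcript carries $o(n)$ information about the clusters, whatever the number of rounds. For large $K$ this is an unconditional gap between what is identifiable and what these protocols can find.

(b) For $1\le s\le d^{1/400}$, at least $\log d/(21\log(Ks))$ rounds are needed. For polynomial degrees and $s$ bounded away from 1, repeated neighbor counting is therefore optimal up to a constant factor, even against polynomially longer messages.

(c) Both results come from one comparison inequality. It handles the main obstacle in undirected graphs, which is that every edge is seen by two nodes.

## 2 Related Work

Earlier lower bounds restrict either the form of the computation or the way the input is shared.

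**Thresholds:** Decelle et al. [10] predicted that efficient recovery is possible exactly above the Kesten–Stigum threshold. The algorithmic half is known [1]. For two clusters, recovery below the threshold is impossible for any method [11, 17]. For many clusters, exhaustive search succeeds below it [1, 4]. Evidence that no efficient method does so comes from low-degree polynomials [14, 21].

**Linear access to the data:** Approximate message passing is optimal among first-order methods that run for a fixed number of iterations [8, 16]. Simchowitz, El Alaoui and Recht [20] bound the number of matrix-vector products needed to find a spike in a Gaussian matrix. Our nodes may send nonlinear functions of their rows, for a number of rounds polynomial in $d$.

**Communication:** Strong data processing inequalities give lower bounds for parties who hold separate samples [7, 12], or correlated samples in the two-party case [13]. Chen and Grossman [9] treat planted clique in the broadcast model. Their argument needs conditionally independent rows, and hence a directed graph. Shared edges can help algorithms [2], and lower bounds that allow for them, such as [3, 18], use specially constructed distributions. Parallel algorithms for blockmodels, including one based on common neighbors, appear in [15].

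To our knowledge, neither (a) for large $K$ nor (b) was known for general broadcast protocols.

## 3 Proposed Work

**Model.** The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{1,\dots,K\}$. Given the labels, edges appear independently, with probability $\alpha$ within a cluster and $\gamma<\alpha$ across clusters. The adjacency matrix is $A$. Put
$$p=\frac{\alpha+(K-1)\gamma}{K},\qquad d=np,\qquad \lambda=\frac{\alpha-\gamma}{Kp},\qquad s=\frac{d\lambda^2}{1-p}.$$
The Kesten–Stigum threshold is $s=1$.

**Protocols.** Node $i$ knows its row $A_i$. In round $t=1,\dots,r$, every node broadcasts $b_t\ge1$ bits. These may be any function of its row, all earlier messages, and public or private coins. Write $B=\sum_t b_t$, let $\Pi_t$ be the transcript of the first $t$ rounds, and let $\Pi=\Pi_r$. The output is a function of $\Pi$ and the coins.

This model is known as the broadcast congested clique. It contains every algorithm that accesses $A$ only through adaptively chosen products $Av$, where $v$ has $O(\log n)$-bit integer entries. Each product costs $O(\log n)$ bits per node.

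We use weak forms of the two problems in [19]. In both, $c>0$ is a constant.

**Problem 1** (Link Prediction). *Recommend a node $v(q)\ne q$ to every node $q$, so that $\frac1n\sum_q P(\sigma_{v(q)}=\sigma_q)\ge \frac1K+c$.*

**Problem 2** (Local Cluster Detection). *Given a node $q$ with cluster $C(q)$, output a set $\hat C$ with $E\big[|\hat C\cap C(q)|-|\hat C|/K\big]\ge cn$.*

A node that chooses its recommendation from its own row can announce it in one more round.

### 3.1 Intuition and Result Summary

**Visible and hidden signal.** Represent label $i$ by a centered vector $x_i$, so that the signal on edge $ij$ is $\langle x_i,x_j\rangle$. Write $x_i=m_i+\bar x_i$, where $m_i$ is the part that earlier messages predict. To a single node, $\langle\bar x_i,\bar x_j\rangle$ looks like noise. If this term could be deleted, only terms involving $m$ would remain. One round would then multiply the available information by about $s$. This is the mechanism behind state evolution for approximate message passing [5].

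**Dependence.** Deleting the hidden signal changes some edges, and a message such as a parity reacts to every change. We therefore hide a small random set of nodes. Edges to these nodes act as private noise for everyone else. Up to a small error, the entropy of the transcript given the remaining graph is then a sum of terms, each involving one row. Any modification that preserves the law of each row also preserves this sum.

**Many clusters.** Counting information is not enough when $K$ is large. Learning a few labels exactly helps the next round more than spreading the same information over all labels. We show that, while little is known, almost no label can become much more predictable in a single round.

## 4 Main Results

Throughout, $K\ge2$ is fixed and $n$ is large. Constants $C,c>0$ may depend on $K$, and on $s_0$ where it appears. Logarithms are natural. We put $L=d^{1/400}$ and assume
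$$p\le \tfrac12,\qquad \log n\le L,\qquad s\le L. \tag{1}$$

**Definition 4.1** (Short protocol). *A protocol is short if $B\le L$.*

Some bound in terms of $d$ is necessary, since $O(d\log n)$ bits describe a typical row completely.

**Theorem 4.1** (Short protocols fail below the threshold). *Assume (1) and $s\le s_0$ for a constant $s_0<1$. Every short protocol satisfies $I(\sigma;\Pi)\le Cn\,d^{-1/200}$.*

*Proof Sketch.* Full proofs are in the supplementary material. Let $m_i^t=E[x_i\mid \Pi_t,\sigma_{<i}]$ and $Q_t=\sum_i|m_i^t|^2$. The information after round $t$ is at most $sQ_{t-1}/2$ plus a small error. While $Q_{t-1}$ is small, almost all the vectors $m_i^t$ stay near zero, and the information is then about $Q_t/2$. Hence $Q_t$ contracts. $\square$

**Theorem 4.2** (Rounds needed above the threshold). *Assume (1) and $s\ge1$. Every short protocol with $r$ rounds satisfies $I(\sigma;\Pi)\le Cn\,d^{-1/20}(Ks)^r$.*

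*Proof Sketch.* Combine the same one-round bound with Pinsker's inequality. $\square$

**Corollary 4.3.** *Assume (1). If $s\le s_0<1$, no short protocol solves Problem 1 or Problem 2. If $s\ge1$, a short protocol that solves either problem has $r\ge \log d/(21\log(Ks))$.*

The matching upper bound is standard spectral theory, and we include it for completeness. Let $J$ be the all-ones matrix and $\hat A=(A-pJ)/\sqrt{np(1-p)}$.

---
**Algorithm 1** Repeated neighbor counting

1. Draw a public vector $v\sim N(0,I_n)$.
2. Repeat $r$ times: each node $i$ broadcasts $(\hat Av)_i/(4\sqrt s)$ to precision $n^{-C}$, and these values replace $v$.
3. Rescale $v$ to norm $\sqrt n$ and clip its entries to $[-C,C]$. Draw independent signs $z_i$ with means $v_i/C$.
4. For each $q$, return $\hat C=\{i:z_i=z_q\}$, and recommend a random other member of $\hat C$ (any other node if there is none).
---

**Proposition 4.4** (Algorithm 1 succeeds above the threshold). *Assume (1) and $s\ge s_0$ for a constant $s_0>1$. Algorithm 1 solves Problems 1 and 2 with $O(\log n/\log s)$ rounds of $O(\log n)$ bits.*

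When $d=n^{\Omega(1)}$, Algorithm 1 is short. In that case $s=1$ is the exact threshold for short protocols, and for $s_0\le s\le L$ the optimal number of rounds is $\Theta(\log n/\log s)$. By contrast, exhaustive search solves both problems when $s\ge C_0(\log K)/K$, with $C_0$ absolute (Section F).

## 5 Conclusions

For fixed $K$ and polynomial degree, short broadcast protocols have the same threshold as repeated neighbor counting, and need the same number of rounds up to a constant factor. Neither arbitrary messages nor unlimited computation improves on this.

We have not optimized the exponent $1/400$. Our bounds do not cover testing whether clusters exist, or a protocol that devotes all its communication to one recommendation for one query node.

---

# Supplementary Material

## A Notation

We write $a\lesssim b$ for $a\le Cb$. For the lower bounds we condition on all coins, so the protocol is deterministic. We have $r\le B\le L$, $n\ge d=L^{400}$ and $\lambda\le L^{-199.5}$.

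Choose $e_1,\dots,e_K\in\mathbb R^{K-1}$ with $\langle e_a,e_b\rangle=K\,1\{a=b\}-1$, and put $x_i=e_{\sigma_i}$. Then $Ex_i=0$ and $Ex_ix_i^T=I$, and the edge probabilities are
$$P_{ij}=p\,(1+\lambda\langle x_i,x_j\rangle).$$
We identify a matrix of edge probabilities with its product law. The letter $\nu$ denotes independent Bernoulli$(p)$ entries on any index set. Each edge contributes at most $K^2s/n$ to $\mathrm{KL}(P\|\nu)$.

Let $\mu$ be a law on labels with mean $m=\sum_a\mu(a)e_a$, and let $\mathrm{KL}(\mu)$ be its divergence from the uniform law. Then $|m|^2$ is its $\chi^2$ divergence from uniform. Jensen's inequality, Pinsker's inequality and a Taylor expansion give
$$\mathrm{KL}(\mu)\le|m|^2\le K\,\mathrm{KL}(\mu),\qquad |m|^2\le(2+C|m|)\,\mathrm{KL}(\mu). \tag{2}$$

Let $\mu_i^t$ be the law of $\sigma_i$ given $(\Pi_t,\sigma_{<i})$, with mean $m_i^t$. Put
$$k_t=\sum_i\mathrm{KL}(\mu_i^t),\qquad Q_t=\sum_i|m_i^t|^2 .$$
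Then $Ek_t=I(\sigma;\Pi_t)$ and $m_i^0=0$.

We write $D(Y\mid Z\,\|\,\rho)=E\,\mathrm{KL}(\mathrm{law}(Y\mid Z)\,\|\,\rho)$, where $\rho$ may depend on $Z$. By convexity, this quantity can only increase if $Z$ is enlarged.

In Sections B–D we fix a round $t\ge1$ and write $\pi=\Pi_t$ and $F=\Pi_{t-1}$.

## B The comparison inequality

Let $\mathcal G$ be generated by $\sigma$, $\pi$, and auxiliary randomness independent of $(\sigma,A)$. The law of $A$ given $\mathcal G$ is then its law given $(\sigma,\pi)$.

Call $w_1,\dots,w_n\in\mathbb R^{2K}$ *hidden* if $|w_j|\le1$ and they are martingale differences for a filtration $\mathcal H_0\subset\dots\subset\mathcal H_n\subset\mathcal G$ in which $F$ is $\mathcal H_0$-measurable.

For a $\mathcal G$-measurable symmetric matrix $U$, define
$$V(U)=\frac{s}{2n}\sum_{i<j}EU_{ij}^2,\qquad \Lambda(U)=\frac{\lambda}{1-p}\sum_{i<j}E[(A_{ij}-P_{ij})U_{ij}].$$

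**Lemma B.1.** *Let $w$ be hidden. Let the symmetric matrix $\Delta$, the vectors $u_i$ and the set of nodes $\mathcal B$ be $\mathcal G$-measurable, with $|\Delta_{ij}|\le L^7$, $|u_i|\le L^7$, and*
$$\Delta_{ij}=\langle u_i,w_j\rangle\quad\text{whenever } i\notin\mathcal B,\ j\ne i .$$
*Let $\sigma'$ be finite-valued and $\mathcal G$-measurable. Let $\Theta$ be a symmetric matrix determined by $\sigma'$, with $|\Theta_{ij}|\le K$. Put $R_{ij}=\langle x_i,x_j\rangle+\Delta_{ij}-\Theta_{ij}$. Then*
$$I(\pi;\sigma)-I(\pi;\sigma')\le V(R)+\Lambda(R)+2L\,E|\mathcal B|+CnL^{-50}.$$

*Proof.* Put $\omega=L^{-192}$ and $\tau=L^{-66}$, so that $\lambda L^7\le\omega/2$.

Let $T$ contain each node with probability $\tau$, and let $S$ be its complement. Let $\Omega$ contain each pair with probability $\omega$. All these choices are independent of each other and of everything else. Given $(\mathcal G,A)$, draw independent bits
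$$\xi_{ij}\sim\mathrm{Bernoulli}\big(p(1+\lambda\Delta_{ij}/\omega)\big),\qquad i<j.$$
Let $A'$ equal $\xi$ on $\Omega$ and $A$ elsewhere.

Write $A_S$ for the graph induced on $S$, and $A_{iS}$ for row $i$ restricted to $S$. Entropies and informations involving these are conditional on $S$, but not on $\Omega$.

Let $O_i$ consist of $F$ and the round-$t$ message of node $i$. It determines which rows are consistent with everything that $i$ said in $\pi$.

**Step 1: a single node cannot see the change.** Let $\varepsilon_i$ be the total variation distance between the laws of $(O_i,S,A_{iS})$ and $(O_i,S,A'_{iS})$. We claim that
$$\sum_i\varepsilon_i\le E|\mathcal B|+Cn\sqrt{\omega L/\tau}. \tag{3}$$

Let $\xi_i^*$ be a row whose entries, given $(\mathcal G,A)$, are independent with means $p(1+\lambda\langle u_i,w_j\rangle/\omega)$. Take $\xi_i^*=\xi_i$ when $i\notin\mathcal B$.

If $u_i$ is replaced by a deterministic vector $u$ with $|u|\le L^7$, the probability of a row $z$ given $\mathcal G$ is
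$$\prod_{j\ne i}\big(\nu(z_j)+(2z_j-1)\,p\lambda\langle u,w_j\rangle/\omega\big).$$
Its expectation given $F$ is exactly $\nu(z)$, since the martingale differences can be integrated out from last to first.

Now take a net of mesh $L^7/n$ in the ball of radius $L^7$, with at most $(Cn)^{2K}$ points. Each factor at $u_i$ is at most $1+2/n$ times its value at the nearest net point. Summing over the net gives $P(\xi_i^*=z\mid F)\le e^2(Cn)^{2K}\nu(z)$. Since $O_i$ adds at most $B$ bits to $F$,
$$D(\xi_i^*\mid O_i\,\|\,\nu)\lesssim L .$$

Each edge lies in two rows, so Shearer's inequality gives
$$\sum_iD(A_i\mid\mathcal G\,\|\,\nu)\le2D(A\mid\mathcal G\,\|\,\nu)=2H(\pi\mid\sigma)+2E\,\mathrm{KL}(P\|\nu)\lesssim nL .$$
Fix $i$, and put $Z_j=(A_{ij},\xi^*_{ij})$ and $\Phi_i=D(Z\mid O_i\,\|\,\nu)$. The rows $A_i$ and $\xi_i^*$ are independent given $\mathcal G$. The chain rule and the last two bounds therefore give $\sum_i\Phi_i\lesssim nL$.

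Let $\varphi(\theta)$ be the average of $D(Z_I\mid O_i\,\|\,\nu)$ over a random set $I$ that contains each $j\neq i$ independently with probability $\theta$. Then
$$\varphi'(\theta)=\sum_jE_I\,D(Z_j\mid O_i,Z_{I\setminus j}\,\|\,\nu),$$
which is nonnegative and nondecreasing in $\theta$. Hence
$$\varphi(1-\tau)-\varphi\big((1-\tau)(1-\omega)\big)\le\omega\,\varphi'(1-\tau)\le\omega\Phi_i/\tau .$$

The left side is the divergence from $\nu$ of the $Z_j$ with $j\in S$ and $ij\in\Omega$, given $O_i$, $S$, $\Omega$ and the other $Z_j$ with $j\in S$. By Pinsker's inequality, replacing these $Z_j$ by fresh samples from $\nu$ changes the joint law by at most $\sqrt{\omega\Phi_i/(2\tau)}$. After this replacement, using $A_{ij}$ or $\xi^*_{ij}$ on $\Omega$ gives the same law. Thus
$$\varepsilon_i\le P(i\in\mathcal B)+\sqrt{2\omega\Phi_i/\tau},$$
and Cauchy–Schwarz gives (3).

**Step 2: the entropy is a sum over rows.** For $i\in S$, let $f_i(a)$ be the probability that the partial row $a$, completed on $T$ by a sample from $\nu$, is consistent with the messages of $i$. The function $f_i$ is determined by $(O_i,S)$.

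Let $A^T$ denote the entries of $A$ that touch $T$. Given $(\sigma,A_S)$, the transcript is a function of $A^T$. Therefore
$$H(\pi\mid\sigma,A_S)=D(A^T\mid\sigma,A_S,\pi\,\|\,P)\ge D(A^T\mid\sigma,A_S,\pi\,\|\,\nu)-C\tau sn .$$
The conditional law of $A^T$ is supported on the set where every $i\in S$ is consistent. Different nodes of $S$ have disjoint sets of entries to $T$, so this set has $\nu$-probability $\prod_{i\in S}f_i(A_{iS})$. Hence
$$H(\pi\mid\sigma,A_S)\ge E\sum_{i\in S}\log\frac1{f_i(A_{iS})}-C\tau nL. \tag{4}$$

Let $B_t=b_1+\dots+b_t$ and $g_i=(1-1/n)f_i+2^{-B_t}/n$. For every graph $a$ on $S$, the map
$$\pi\mapsto2^{-B_t|T|}\prod_{i\in S}g_i(a_i)$$
is a probability law on transcripts. It arises from the following randomized protocol. Nodes in $T$ send uniform bits. Each node in $S$ does the same with probability $1/n$, and otherwise completes its row privately from $\nu$ and follows the original protocol.

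Entropy is at most cross-entropy, so
$$H(\pi\mid A'_S)\le\tau nL+E\sum_{i\in S}\log\frac1{g_i(A'_{iS})}.$$
Since $0\le\log(1/g_i)\le2L$, replacing $A'$ by $A$ in this sum costs at most $2L\sum_i\varepsilon_i$. Replacing $g_i$ by $f_i$ then costs at most 2. By (3) and (4),
$$I(\pi;\sigma,A_S)\le I(\pi;A'_S)+2L\,E|\mathcal B|+CnL^{-50}. \tag{5}$$

**Step 3: data processing.** Given $\mathcal G$, the passage from $A$ to $A'$ is a channel that maps the product law $P$ to the product law
$$P'_{ij}=p\big(1+(1-\omega)\lambda\langle x_i,x_j\rangle+\lambda\Delta_{ij}\big).$$
Thus $D(A'_S\mid\mathcal G\,\|\,P')\le D(A_S\mid\mathcal G\,\|\,P)=I(\pi;A_S\mid\sigma)$.

The matrix $P^*_{ij}=p(1+\lambda\Theta_{ij})$ is determined by $\sigma'$, so
$$\begin{aligned}I(\pi;A'_S)&\le I(\pi;\sigma')+I(\pi;A'_S\mid\sigma')\\&\le I(\pi;\sigma')+D(A'_S\mid\mathcal G\,\|\,P^*)\\&\le I(\pi;\sigma')+I(\pi;A_S\mid\sigma)+E\log\frac{P'(A'_S)}{P^*(A'_S)}.\end{aligned}$$
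By (5), it remains to show that the last expectation is $V(R)+\Lambda(R)+O(nL^{-50})$.

**Step 4: expansion.** Put $M_{ij}=E[A_{ij}-P_{ij}\mid\mathcal G]$, and write $\mathrm{kl}$ for the Bernoulli divergence. Since $E[A'_{ij}-P'_{ij}\mid\mathcal G]=(1-\omega)M_{ij}$, the expectation equals
$$(1-\tau)^2\sum_{i<j}E\Big[\mathrm{kl}(P'_{ij}\|P^*_{ij})+(1-\omega)M_{ij}\big(\mathrm{logit}\,P'_{ij}-\mathrm{logit}\,P^*_{ij}\big)\Big].$$
Both $P'_{ij}$ and $P^*_{ij}$ lie in $p(1\pm\omega)$. Therefore
$$\mathrm{kl}(P'_{ij}\|P^*_{ij})=\frac{s}{2n}R_{ij}^2+O(p\omega^3),\qquad \mathrm{logit}\,P'_{ij}-\mathrm{logit}\,P^*_{ij}=\frac{\lambda R_{ij}}{1-p}+O(\omega^2).$$

Next, the bound $\mathrm{kl}(a\|b)\ge(a-b)^2/(2\max(a,b))$ gives
$$\sum_{i<j}E\frac{M_{ij}^2}{2(P_{ij}+|M_{ij}|)}\le D(A\mid\mathcal G\,\|\,P)\le nL .$$
Also $E(P_{ij}+|M_{ij}|)\le3p$. By Cauchy–Schwarz, $\sum_{i<j}E|M_{ij}|\lesssim n\sqrt{dL}$.

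Since $\lambda|R_{ij}|\le\omega\le\tau$, dropping the remainders and the factors $(1-\tau)^2$ and $1-\omega$ costs at most
$$C\tau n\big(d\omega^2+\omega\sqrt{dL}\big)\lesssim nL^{-50}.\qquad\square$$

Below we apply the lemma to martingale differences bounded by a constant. The constant is absorbed into $u_i$.

## C The information after one more round

**Lemma C.1.** $E\big(k_t-\tfrac s2Q_{t-1}\big)_+\lesssim nL^{-24}$.

*Proof.* Let $\mathcal E=\{k_t>\frac s2Q_{t-1}\}$. The vectors $\bar x_i=x_i-m_i^{t-1}$ are martingale differences for the filtration generated by $(F,\sigma_{\le i})$. Put
$$U_{ij}=1_{\mathcal E}\langle\bar x_i,\bar x_j\rangle,\qquad G_{ij}=1_{\mathcal E}\langle x_i,x_j\rangle.$$
Bounded multiples of $U$ are allowed as $\Delta$ in Lemma B.1 with $\mathcal B=\emptyset$, because the factor $1_{\mathcal E}$ can be placed in $u_i$.

First take $\sigma'=\sigma$, $\Theta_{ij}=\langle x_i,x_j\rangle$ and $\Delta=L^{-25}U$. The lemma gives
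$$0\le L^{-50}V(U)+L^{-25}\Lambda(U)+CnL^{-50}.$$
Since $V(U)\lesssim nL$, we obtain
$$-\Lambda(U)\lesssim nL^{-24}. \tag{6}$$

Next let $\sigma'$ be a blank symbol on $\mathcal E$, and $\sigma$ otherwise. Take $\Theta_{ij}=1_{\mathcal E^c}\langle x_i,x_j\rangle$ and $\Delta=-U$, so that $R=G-U$. We estimate each term of Lemma B.1.

*Information.* Let $\iota=\sum_i\log(K\mu_i^t(\sigma_i))$, so that $E\iota=I(\pi;\sigma)$. Compare the law of $\sigma'$ given $\pi$ with the equal mixture of the blank and a uniform labeling. This gives $I(\pi;\sigma')\le\log2+E[1_{\mathcal E^c}\iota]$. The difference $\iota-k_t$ is a sum of $n$ martingale differences of bounded variance. Hence
$$I(\pi;\sigma)-I(\pi;\sigma')\ge E[1_{\mathcal E}k_t]-C\sqrt n .$$

*Linear term.* The sum $\sum_{i<j}(A_{ij}-P_{ij})\langle x_i,x_j\rangle$ has second moment $O(n^2p)$, so $|\Lambda(G)|\lesssim\sqrt{sn}$. With (6), this gives $\Lambda(R)\lesssim nL^{-24}$.

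*Quadratic term.* Let $X$ and $\bar X$ have rows $x_i^T$ and $\bar x_i^T$. Then
$$\|XX^T-\bar X\bar X^T\|_F^2=\|X^TX\|_F^2-2\|X^T\bar X\|_F^2+\|\bar X^T\bar X\|_F^2 .$$
Put $\Sigma=\sum_im_i^{t-1}(m_i^{t-1})^T$. The matrices $X^TX-nI$ and $\sum_im_i^{t-1}\bar x_i^T$ are martingale sums with expected norm $O(\sqrt n)$. Up to errors of this size, both $X^T\bar X$ and $\bar X^T\bar X$ equal $nI-\Sigma$.

All these matrices have norm $O(n)$. Up to an error with expected absolute value $O(n^{3/2})$, the display therefore equals
$$\|nI\|_F^2-\|nI-\Sigma\|_F^2\le2nQ_{t-1}.$$
Thus $V(R)\le\frac s2E[1_{\mathcal E}Q_{t-1}]+Cs\sqrt n$.

Substituting the three estimates into Lemma B.1 proves the claim. $\square$

## D Few labels become predictable suddenly

Put $\kappa=L^{-2}$. Let $N_t$ be the number of nodes with $|m_i^t-m_i^{t-1}|>3\kappa$.

**Lemma D.1.** *Suppose $s\le1$, and let $\mathcal E=\{Q_{t-1}\le nL^{-11}\}$. Then $E[1_{\mathcal E}N_t]\lesssim nL^{-14}$.*

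*Proof.* We partly resample the labels whose conditional laws moved unpredictably. This gains entropy, and Lemma B.1 shows that little entropy can be gained.

**Step 1: the resampling.** Write $\mu_i=\mu_i^t$ and $h=\lceil nL^{-25}\rceil$. We construct labels $\sigma_i^\circ$ and records $\zeta_i$ for $i=1,\dots,n$, using fresh randomness at each step. Let $\mathcal H_i$ be generated by $(F,\sigma_{\le i},\zeta_{\le i})$. Let $\mathcal G_i\supset\mathcal H_i$ be generated by $\pi$, $\sigma_{\le i}$ and the randomness of the first $i$ steps.

At step $i$, draw $\tilde\mu_i$ from the conditional distribution of $\mu_i$ given $\mathcal H_{i-1}$, and let $\tilde m_i$ be its mean. *Mark* node $i$ if $|m_i^t-\tilde m_i|>\kappa$ and fewer than $h$ earlier nodes are marked.

- If $i$ is unmarked, set $\sigma_i^\circ=\sigma_i$ and leave $\zeta_i$ blank.
- If $i$ is marked, draw $\sigma_i^\circ$ from $\tilde\mu_i$ with probability $1/2$, and otherwise set $\sigma_i^\circ=\sigma_i$. The record $\zeta_i$ consists of $\sigma_i^\circ$ and the number $H(\tilde\mu_i)-H(\mu_i)$, rounded toward zero to a multiple of $1/n$.

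Let $N\le h$ be the number of marks, and put $\bar N=E[1_{\mathcal E}N]$. Define
$$a_i=e_{\sigma_i^\circ}-x_i,\qquad \hat m_i=E[x_i\mid\mathcal H_{i-1}],\qquad \bar x_i=x_i-\hat m_i .$$

Given $(\mathcal G_{i-1},\tilde\mu_i)$, the label $\sigma_i$ has law $\mu_i$. The label $\sigma_i^\circ$ has law $\mu_i^\circ$, which is $(\mu_i+\tilde\mu_i)/2$ if $i$ is marked and $\mu_i$ otherwise.

Given $\mathcal H_{i-1}$, the pair $(\mu_i,\tilde\mu_i)$ is exchangeable and the marking rule is symmetric. So $a_i$ is a martingale difference for $(\mathcal H_i)$. The same holds for the rounded number in $\zeta_i$, taken as zero when $i$ is unmarked, and for $\bar x_i$.

The whole record has entropy $H(\zeta)\lesssim h\log n$. By Pinsker's inequality,
$$\sum_iE|\hat m_i-m_i^{t-1}|^2\lesssim\sum_iI(\sigma_i;\zeta_{<i}\mid F,\sigma_{<i})\le I(\sigma;\zeta\mid F)\lesssim hL. \tag{7}$$

**Step 2: the entropy gained.** Let $\sigma'=\sigma^\circ$ on $\mathcal E$, and $\sigma'=\sigma$ otherwise. We claim that
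$$I(\pi;\sigma)-I(\pi;\sigma')\ge c\kappa^2\bar N-C\sqrt n. \tag{8}$$

Let $\rho$ and $\rho^\circ$ be the laws of $\sigma$ and $\sigma^\circ$ given $\pi$. We have $H(\sigma')\le H(\sigma)$ and $H(\sigma'\mid\pi)\ge H(\sigma',1_{\mathcal E}\mid\pi)-\log2$. Given $\pi$, the probability of the realized pair $(\sigma',1_{\mathcal E})$ is at most $\rho^\circ(\sigma^\circ)$ on $\mathcal E$, and at most $\rho(\sigma)$ off $\mathcal E$. The left side of (8) is therefore at least
$$E\Big[1_{\mathcal E}\Big(\log\frac1{\rho^\circ(\sigma^\circ)}-\log\frac1{\rho(\sigma)}\Big)\Big]-\log2 .$$

The product $\prod_i\rho^\circ(\sigma_i^\circ\mid\sigma^\circ_{<i})/\mu_i^\circ(\sigma_i^\circ)$ has mean at most 1, because each factor has conditional mean at most 1. The positive part of its logarithm thus has mean at most 1. So we may replace $\rho^\circ(\sigma^\circ)$ by $\prod_i\mu_i^\circ(\sigma_i^\circ)$ at a cost of 1. Also $\rho(\sigma)=\prod_i\mu_i(\sigma_i)$.

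Replacing each logarithm by its conditional mean introduces martingale sums of expected size $O(\sqrt n)$. What remains is $E[1_{\mathcal E}\sum_i(H(\mu_i^\circ)-H(\mu_i))]$. Unmarked nodes contribute zero. For a marked node, strong concavity of entropy gives
$$H(\mu_i^\circ)-H(\mu_i)\ge c\kappa^2+\tfrac12\big(H(\tilde\mu_i)-H(\mu_i)\big).$$
Up to a total rounding error of 1, the last terms form a martingale sum of expected size $O(\sqrt n)$. This proves (8).

**Step 3: two comparisons.** Put $U_{ij}=1_{\mathcal E}(\langle a_i,\hat m_j\rangle+\langle\hat m_i,a_j\rangle)$. At most $N$ of the $a_i$ are nonzero. By (7) and the definition of $\mathcal E$,
$$V(U)\lesssim\frac1nE\Big[1_{\mathcal E}N\sum_j|\hat m_j|^2\Big]\lesssim L^{-11}\bar N+\frac{h^2L}{n}\lesssim L^{-11}\bar N+nL^{-49}. \tag{9}$$

Apply Lemma B.1 with the $\sigma'$ of Step 2, with $\Theta_{ij}=\langle e_{\sigma'_i},e_{\sigma'_j}\rangle$, and with
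$$\Delta_{ij}=1_{\mathcal E}\big(\langle a_i,\bar x_j\rangle+\langle\bar x_i,a_j\rangle+\langle a_i,a_j\rangle\big).$$
Here $w_j$ is a constant multiple of $(\bar x_j,a_j)$, the set $\mathcal B$ is empty, and $R=-U$. With (8), this gives
$$cL^{-4}\bar N\le V(U)-\Lambda(U)+CnL^{-50}. \tag{10}$$

Apply the lemma again with $\sigma'=\sigma$, $\Theta_{ij}=\langle x_i,x_j\rangle$ and $\Delta=L^6U$. Let $\mathcal B$ be the set of marked nodes on $\mathcal E$, and empty otherwise. For $i\notin\mathcal B$ we have $\Delta_{ij}=L^61_{\mathcal E}\langle\hat m_i,a_j\rangle$, as the lemma requires. Hence
$$0\le L^{12}V(U)+L^6\Lambda(U)+2L\bar N+CnL^{-50}. \tag{11}$$

Divide (11) by $L^6$, add it to (10), and use (9). We get $L^{-4}\bar N\lesssim L^{-5}\bar N+nL^{-43}$. Since $L\ge\log n$ is large, $\bar N\lesssim nL^{-39}$. Therefore
$$P(\mathcal E,\ N=h)\le\bar N/h\lesssim L^{-14}. \tag{12}$$

**Step 4: counting.** Suppose that fewer than $h$ nodes before $i$ are marked, and that $|m_i^t-\hat m_i|>2\kappa$. These conditions are $\mathcal G_{i-1}$-measurable. We have $E[\tilde m_i\mid\mathcal G_{i-1}]=\hat m_i$, and $|m_i^t-\tilde m_i|$ is bounded. So $i$ is marked with conditional probability at least $c\kappa$. The expected number of such nodes is thus at most $Ch/\kappa$.

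By (7), the expected number of nodes with $|\hat m_i-m_i^{t-1}|>\kappa$ is at most $ChL/\kappa^2$. On $\{N<h\}$, every node counted by $N_t$ is of one of these two kinds. With (12),
$$E[1_{\mathcal E}N_t]\lesssim nL^{-14}+h/\kappa+hL/\kappa^2\lesssim nL^{-14}.\qquad\square$$

## E Proofs of the theorems

**Proof of Theorem 4.1.** Put
$$Y=\sum_{t=1}^r\Big[\big(k_t-\tfrac s2Q_{t-1}\big)_++1\{Q_{t-1}\le nL^{-11}\}\,N_t\Big].$$
Since $r\le L$, Lemmas C.1 and D.1 give $EY\lesssim nL^{-13}$.

Suppose that $Q_u\le nL^{-11}$ for all $u<t$. Then all but at most $Y$ nodes have moved by at most $3\kappa$ in every round up to $t$. These nodes satisfy $|m_i^t|\le3r\kappa\le3/L$, and every node satisfies $|m_i^t|^2\le K$. Put $s_1=(1+s_0)/2$. By (2), for large $n$,
$$Q_t\le(2+C/L)\,k_t+KY\le s_1Q_{t-1}+(K+3)Y .$$

We have $Q_0=0$. By induction, $Q_r\le nL^{-11}$ on the event $(K+3)Y\le(1-s_1)nL^{-11}$. By Markov's inequality, this event fails with probability $O(L^{-2})$. Since $k_r\le Q_r\le Kn$,
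$$I(\sigma;\Pi)=Ek_r\lesssim nL^{-2}=nd^{-1/200}.\qquad\square$$

**Proof of Theorem 4.2.** By Lemma C.1 and (2),
$$I(\sigma;\Pi_t)\le\tfrac{Ks}2\,I(\sigma;\Pi_{t-1})+CnL^{-24}.$$
Since $Ks/2\ge1$, iterating gives
$$I(\sigma;\Pi)\lesssim nL^{-24}\,r\,(Ks/2)^r\le nd^{-1/20}(Ks)^r.\qquad\square$$

Both bounds hold for every value of the coins. The coins are independent of $\sigma$, so the bounds also hold for randomized protocols.

## F Link prediction and local clustering

**Proof of Corollary 4.3.** Fix the coins. Suppose that, for each fixed $\pi$, a statistic $\psi(\sigma,\pi)$ is centered and subgaussian with variance proxy $O(n)$ under uniform labels. The Donsker–Varadhan inequality then gives
$$E|\psi(\sigma,\Pi)|\lesssim\sqrt{n\,(I(\sigma;\Pi)+1)} .$$

For Problem 2, apply this to $\sum_{i\in\hat C}(1\{\sigma_i=a\}-1/K)$ for each label $a$.

For Problem 1, apply it to $\sum_q(1\{\sigma_{v(q)}=\sigma_q\}-1/K)$. To check the hypothesis, remove one edge from each cycle of the map $q\mapsto v(q)$. The remaining edges form a forest, and the removed edges form a matching. Within each family the indicators are independent with mean $1/K$, so the sum is subgaussian.

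Solving either problem therefore requires $I(\sigma;\Pi)\ge cn$. Theorems 4.1 and 4.2 complete the proof. $\square$

**Exhaustive search.** Maximize $\sum_{i<j}(A_{ij}-p)\langle x'_i,x'_j\rangle$ over labelings $X'$ whose classes have size at most $2n/K$. Up to negligible terms, the conditional mean of this score is $p\lambda\|X^TX'\|_F^2/2$. At the true labeling it is of order $Kn\sqrt{ds}$.

By Bernstein's inequality and a union bound over $K^n$ labelings, all deviations are at most an absolute constant times $n\sqrt{dK\log K}$, with high probability. If $s\ge C_0(\log K)/K$, the maximizer therefore has $\|X^TX'\|_F^2\ge Kn^2/4$. Its classes solve both problems, by the calculation at the end of Section G. Compare [4] for bounded degree.

## G Proof of Proposition 4.4

The spectral facts below are the usual outlier transition for a low-rank perturbation (see [6]). All statements hold with probability tending to one.

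**Spectrum.** Condition on labels with $X^TX=n(I+o(1))$. Then
$$\hat A=W+\frac{\sqrt s}{n}XX^T+o(1)\,I .$$
Here $W$ is symmetric, with independent centered entries above the diagonal. They have variance $(1+o(1))/n$ and size $O(d^{-1/2})$.

Vu's bound [22] says that entries of size at most $M$ and variance at most $\varsigma^2$ give norm at most $2\varsigma\sqrt n+C\sqrt{M\varsigma}\,n^{1/4}\log n$, provided $\varsigma\sqrt n\ge CM\log^2n$. By (1), $\|W\|\le2+o(1)$. So all but the top $K-1$ eigenvalues of $\hat A$ have modulus at most $2+o(1)$.

Let $y$ be a normalized column of $X$, so that $\|y\|_\infty\lesssim n^{-1/2}$. For fixed $k$, Wigner's walk count shows that $y^TW^ky$ converges in probability to the $k$-th semicircle moment. Indeed, a contributing walk with distinct endpoints uses some edge at least three times, so such walks contribute $O(d^{-1/2})$. The same count shows that the variance vanishes. Hence, for $z>2$,
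$$y^T(z-W)^{-1}y\to\tfrac12\big(z-\sqrt{z^2-4}\big).$$
This limit tends to 1 as $z\downarrow2$. Since $s\ge s_0>1$ and $\hat A\succeq W+(\sqrt{s_0}-o(1))\,yy^T-o(1)I$, the rank-one eigenvalue equation gives $\lambda_{\max}(\hat A)\ge2+2c$.

**Iteration.** If $s\le100$, then $O(\log n)$ iterations from a Gaussian start give a unit vector $v$ with $v^T\hat Av\ge2+c$. If $s>100$, the top $K-1$ eigenvalues are at least $0.7\sqrt s$, and $O(\log n/\log s)$ iterations give $v^T\hat Av\ge0.6\sqrt s$. In both cases the bound on $\|W\|$ implies $|X^Tv|^2\ge cn$.

The matrix $\hat A/(4\sqrt s)$ has norm at most 1, and its top eigenvalue is bounded below. The exact iterates therefore have norm $n^{\pm O(1)}$, and rounding errors only add up. So $O(\log n)$ bits per message suffice.

**Rounding.** Clipping $\sqrt n\,v$ at level $C$ changes it by at most $n/C$ in $\ell_1$ norm. For large $C$, the signs thus satisfy $|X^Tz|\ge cn$.

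Let $n_\pm$ be the sizes of the two sign classes, and let $g_\pm$ be the sums of $x_i$ over them. The average precision of the recommendations is at least
$$\frac1K+\frac1{Kn}\sum_\pm\frac{|g_\pm|^2}{n_\pm}-o(1)\ \ge\ \frac1K+\frac{|X^Tz|^2}{Kn^2}-o(1).$$
Similarly, the average over $q$ of $|\hat C\cap C(q)|-|\hat C|/K$ equals
$$\frac1{Kn}\sum_\pm|g_\pm|^2\ \ge\ \frac{|X^Tz|^2}{2Kn}.$$
The algorithm treats all nodes alike, so the resulting bound in expectation holds for each fixed $q$. Both problems are solved. $\square$
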